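# Reformulation-linearization levels for composite set partitioning inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas generated valid inequalities for the set partitioning polytope by repeatedly composing elementary ones. Sherali and Lee showed that the second level of the reformulation-linearization hierarchy captures one composition. We prove that level \(t+1\) captures any \(t\) compositions, and that no lower level does so in general. For tree-like derivations, in which no composed inequality is reused, we also determine the worst-case fraction of the inequality that level \(\delta\) enforces. For large \(t\), this fraction is \(\exp(-\Theta(t/\delta^2))\) when \(8\log_2(t+1)\le\delta\le\sqrt t\), and \(1-\exp(-\Theta(\delta^2/t))\) when \(\sqrt t\le\delta\le t\). For the same derivations, semidefinite constraints reduce the worst-case level needed for the exact inequality to between \(\Omega(t^{1/3})\) and \(O(t^{1/3}\log^{4/3}t)\).

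*Keywords:* Set partitioning; Composite inequalities; Sherali–Adams rank; Lasserre hierarchy

## 1. Introduction

For a 0–1 matrix \(A\), consider the set partitioning problem
\[
\text{SP: Minimize }\{cx: Ax=\mathbf 1,\ x\text{ binary}\},
\]
and write \(x(S)=\sum_{j\in S}x_j\). Balas [3] derived from its rows *elementary* valid inequalities of the form
\[
x_k\le x(S),\tag{1}
\]
and gave a rule that composes two inequalities of this form into a third. Sherali and Lee [12] examined these inequalities within the reformulation-linearization technique (RLT) of Sherali and Adams [11]. They proved that the first level implies the elementary inequalities and that the second implies the result of one composition. They expected repeated composition to require higher levels, but did not say how high. We ask what level \(t\) compositions require, and how much of (1) survives below that level.

Call a derivation *tree-like* if no composed inequality is used twice as a parent. Let \(\rho(t,\delta)\) be the largest \(\rho\le1\) such that level \(\delta\) implies \(\rho x_k\le x(S)\), for every instance and every inequality (1) that has a tree-like derivation with at most \(t\) compositions. We obtain three results.

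1. For arbitrary derivations with \(t\) compositions, the worst-case level is exactly \(t+1\). It is attained by a chain of compositions on an instance with \(O(t^3)\) rows and columns.
2. For tree-like derivations and large \(t\),
\[
\rho(t,\delta)=\begin{cases}\exp(-\Theta(t/\delta^2)),&8\log_2(t+1)\le\delta\le\sqrt t,\\ 1-\exp(-\Theta(\delta^2/t)),&\sqrt t\le\delta\le t.\end{cases}\tag{2}
\]
3. For tree-like derivations, the worst-case level at which the semidefinite hierarchy of Lasserre [9] implies (1) exactly is \(\Omega(t^{1/3})\) and \(O(t^{1/3}\log^{4/3}t)\).

The closest earlier work is in proof complexity, since composition is a form of resolution. RLT simulates narrow resolution refutations [5], but that simulation does not produce linear inequalities with unit coefficients. Our instances encode the house-sitting principle, for which Buss [4] proved a linear degree bound for proofs that use equations only. Our Proposition 3 is a version of his design, and most of the additional work concerns nonnegativity.

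Göös et al. [6] showed that low-degree RLT refutations of a layered form of this principle need exponentially large coefficients. For \(t\) sites, their bound is \(\exp(\Omega(t^{1/4}))\) at degree \(t^{o(1)}\). We borrow their idea of stacking stages that each lose a constant factor. For the unlayered principle we obtain the exponent \(t/\delta^2\), and we show that it is optimal in the range given in (2).

Our positive results adapt the sample-and-descend method of Aldous [2] for local search, and its quantum version by Aaronson [1]. Kurpisz, Potechin and Wirth [8] used Chebyshev polynomials to round \(\sum_{j=1}^n x_j\ge1/2\) to \(\sum_{j=1}^n x_j\ge1\) in degree \(O(\sqrt n)\), which is optimal for that problem. We also use these polynomials, but need a different rounding identity to get below the square root.

Section 2 fixes the notation. Sections 3, 4 and 5 prove the three results in order, and Section 6 concludes.

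## 2. Notation for the relaxations and the composition rule

We follow [3, 12]. The set of variables in row \(i\) is \(N_i\). Two distinct variables *conflict* if they share a row, and \(L(k)\) is the set of variables that share no row with \(x_k\). The elementary inequalities are
\[
x_k\le x(N_i\cap L(k)),\qquad k\notin N_i .
\]
Suppose that \(x_k\le x(S_k)\) and \(x_h\le x(S_h)\) have been derived, with \(h\in S_k\) and \(k\notin S_h\). Their *composition*, with *pivot* \(h\), is (1) with
\[
S=(S_k-h)\cup(S_h\cap L(k)).\tag{3}
\]

Put \(x_J=\prod_{j\in J}x_j\). A point of the level-\(\delta\) relaxation \(\mathrm{SPP}_\delta\) is a linear functional \([\cdot]_L\) on polynomials of degree at most \(\delta+1\), reduced by \(x_j^2=x_j\), such that \([1]_L=1\) and
\[
[x_J]_L\ge0\quad(|J|\le\delta+1),\qquad [x_J(x(N_i)-1)]_L=0\quad(|J|\le\delta,\ \text{all }i).\tag{4}
\]
We omit the brackets around linear expressions. A *literal* is \(x_j\) or \(1-x_j\), and a *factor* is a product of literals. Two literals are *contradictory* if they are complementary or are conflicting variables. By [12, Proposition 1 and the discussion after it], factors of degree at most \(\delta+1\) have nonnegative value, and those containing contradictory literals have value zero.

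The semidefinite relaxation \(\mathrm{SPP}^+_\delta\) also requires \([g^2]_L\ge0\) whenever \(2\deg g\le\delta+1\). This is Lasserre's hierarchy, up to a constant factor in the level.

A derivation of (1) unfolds into a binary tree with (1) at its root. Each leaf \(\ell\) carries an elementary inequality, obtained from a row \(i(\ell)\). At a composition (3), we label the edge to the first parent inequality by \(1-x_h\), and the edge to the second by \(x_h\). With \(t\) compositions the tree has height at most \(t\). If the derivation is tree-like, the tree has \(t+1\) leaves. Our upper bounds rest on the following property.

**Proposition 1.** *If \(j\in N_{i(\ell)}-S\), then \(x_j\) contradicts either \(x_k\) or a literal on the path from the root to \(\ell\).*

**Proof.** The left-hand variable of each inequality on this path is either \(x_k\) or a label on the path. If \(x_j\) is absent from the right-hand side at \(\ell\), it conflicts with the left-hand variable there. Otherwise, some composition on the way to the root removes it. If the path passes through the first parent of that composition, then \(j\) is the pivot and the label is \(1-x_j\). If it passes through the second, then (3) and the condition \(k\notin S_h\) show that \(x_j\) conflicts with the left-hand variable of the composed inequality. □

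We also use three classical facts.

- A binomial variable with mean \(\mu\) is at least \(\lfloor\mu\rfloor\) with probability at least \(1/2\) [7].
- If a polynomial of degree \(d\) is bounded in absolute value by \(M\) on an interval of length \(l\), then its derivative is bounded there by \(2d^2M/l\) (Markov's inequality).
- A polynomial of even degree that is nonnegative on \([a,b]\) equals \(\sigma_0(s)+(s-a)(b-s)\sigma_1(s)\), where \(\sigma_0,\sigma_1\) are sums of squares and neither term has higher degree (Markov–Lukács; see [8, Theorem 5]).

## 3. The exact level for repeated composition

**Proposition 2.** *An inequality obtained by at most \(t\) compositions, with reuse allowed, is implied by \(\mathrm{SPP}_{t+1}\).*

**Proof.** Let \(F_\ell\) be the product of the labels on the path to \(\ell\). Then \(\deg F_\ell\le t\) and \(\sum_\ell F_\ell=1\). By (4) and Proposition 1,
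\[
x_k=\sum_\ell\sum_{j\in N_{i(\ell)}}[x_kF_\ell x_j]_L\le\sum_{j\in S}\sum_\ell[x_kF_\ell x_j]_L=\sum_{j\in S}[x_kx_j]_L\le x(S).\qquad\square
\]

All our lower bounds use one instance, \(\mathrm{SP}(t)\). It has *sites* \(0,\dots,t+1\) and *colors* \(c=1,\dots,2t+2\). With \(p_{uv}\) abbreviating \(\sum_cp^c_{uv}\), its rows are
\[
y_u+z_u+\sum_{v<u}p_{uv}=1\quad\forall u,\qquad\qquad p^c_{uv}+y_v+s^c_{uv}=1\quad\forall v<u,\ \forall c,
\]
where \(y_{t+1}\) is omitted. Thus the *state* of site \(u\) is to be *idle* (\(y_u=1\)), to be a *sink* (\(z_u=1\)), or to *point* to a lower site that is not idle. Each row has a private variable, so the matrix has full row rank.

For \(1\le u\le t+1\), the variable \(y_{u-1}\) and the row of site \(u\) give the elementary inequality
\[
y_{u-1}\le y_u+z_u+\sum_{v<u-1}p_{uv}.
\]
Composing these with the successive pivots \(y_t,\dots,y_1\) yields
\[
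y_{u-1}\le\sum_{u'\ge u}\Big(z_{u'}+\sum_{v<u-1}p_{u'v}\Big),\qquad u=t,\dots,1,
\]
since at each step the variables \(p^c_{u',u-1}\) conflict with \(y_{u-1}\) and drop out. After \(t\) compositions we reach
\[
y_0\le z_1+\dots+z_{t+1}.\tag{5}
\]
Because \(y_0=1-z_0\), this says that \(Z\ge1\), where \(Z=\sum_{u\ge0}z_u\) counts the sinks. A point of \(\mathrm{SPP}_\delta\) with \(Z<1\) therefore gives
\[
\rho(t,\delta)\le\frac{Z-z_0}{1-z_0}\le Z.\tag{6}
\]

We construct such points as signed measures on feasible solutions, so that the equations in (4) hold automatically. A *labeling* \(\lambda\) marks each of the sites \(0,\dots,t\) as a *hub*, a *spoke* or *idle*. In the corresponding solution \(x(\lambda)\), every site that is not idle, including \(t+1\), points with color 1 to the highest hub below it. If there is no such hub, the site is a sink. To *redirect* a solution with color \(c\) is to make all its sinks except the lowest point to the lowest one with that color. The result is feasible and has \(Z=1\).

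A *pattern* prescribes the states of some sites, and we identify it with its indicator function. After the variables \(s^c_{uv}\) are substituted out, a monomial of degree \(d\), evaluated at \(x(\lambda)\), is a linear combination of patterns on at most \(d\) sites.

Let \(B\subseteq\{0,\dots,t\}\) be an interval and let \(R\subseteq B\). Define a signed product measure \(D_R\) on the labelings of \(B\) as follows. Sites outside \(R\) are idle. Each site of \(R\) is a hub, a spoke or idle with the respective weights \(1,-1,1\). The total mass is 1.

**Proposition 3.** *Fix any labels above \(B\), and let all sites below \(B\) be idle. Then every pattern on at most \(|R|\) sites that prescribes a sink has \(D_R\)-measure zero.*

**Proof.** Let \(Q\) be the set of sites in the pattern. If \(Q\ne R\), choose \(a\in R-Q\). Switching \(a\) between spoke and idle changes no other state and reverses the sign. Hence we may restrict attention to labelings in which \(a\) is a hub. If \(Q=R\), put \(a=t+1\).

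In both cases \(a\notin Q\), and no site above \(a\) is a sink. We may therefore assume that the pattern prescribes a non-idle site below \(a\). Let \(u\) be the highest one. If \(u\notin R\), the pattern cannot occur. Otherwise, switching \(u\) between hub and spoke affects only the non-idle sites in \((u,a]\), and none of these lies in \(Q\). The switch preserves the pattern and reverses the sign. □

We now correct the negative values of \(D_R\) by adding solutions at which (5) is tight.

**Proposition 4.** *For every \(t\ge0\), the relaxation \(\mathrm{SPP}_t\) of \(\mathrm{SP}(t)\) contains a point with \(Z=1-1/(1+2\cdot3^{t+1})\). Hence the level in Proposition 2 cannot be lowered.*

**Proof.** Take \(R=B=\{0,\dots,t\}\). Let \(\mu\) give mass 1 to each of the \(3^{t+1}\) labelings, and then redirect \(x(\lambda)\) with a uniformly random color. Consider a monomial \(x_J\) with \(|J|\le t+1\).

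If it contains some \(z_u\), then \(D_R(x_J)=0\) by Proposition 3. Otherwise, let \(n_J\) count the labelings at which it equals 1, so that \(D_R(x_J)\ge-n_J\). Redirection with color \(c\) decreases only \(z\)-variables and \(s\)-variables of color \(c\). At least half the colors are absent from \(J\), and so \(\mu(x_J)\ge n_J/2\).

Thus \(D_R+2\mu\) is nonnegative on all these monomials. It has mass \(1+2\cdot3^{t+1}\), and its value on \(Z\) is \(2\cdot3^{t+1}\). Normalizing completes the proof. □

**Example 1.** For \(t=1\), composing \(y_0\le y_1+z_1\) with \(y_1\le z_2+p_{20}\) gives \(y_0\le z_1+z_2\). Proposition 4 supplies a first-level point that violates this by \(1/19\). Hence the second level used in [12] for a single composition is necessary.

## 4. The strength of the lower levels

Consider a tree-like derivation with \(T\) leaves. As in [13], at each internal node we call the edge to the child with fewer leaves *light* and the other edge *heavy*, breaking ties arbitrarily. A path from the root has at most \(\log_2T\) light edges. Number the leaves \(1,\dots,T\) so that each light subtree precedes its heavy sibling. A leaf is *active* if all the light literals on its path equal 1. In particular, leaf \(T\) is always active.

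Fix a point of \(\mathrm{SPP}_\delta\) with \(x_k>0\), and put \(\zeta=x(S)/x_k\). We examine this point by procedures that make at most \(\delta\) *queries*. A query names either a variable \(h\), and is answered by \(x_h\) or \(1-x_h\), or a row \(i\), and is answered by some \(x_j\) with \(j\in N_i\). A record of answers with product \(F\) receives the probability \([x_kF]_L/x_k\). By (4), summing over the answers to the last query removes that query. Hence these numbers form a probability distribution, with the following properties.

- Records containing contradictory literals, or contradicting \(x_k\), have probability zero. We disregard them.
- Two procedures run in succession, with at most \(\delta\) queries in all, each have the same distribution as when run alone.
- A procedure with at most \(\delta-1\) queries receives an answer \(x_j\) with \(j\in S\) with probability at most \(\zeta\). To see this, follow it by a query of \(x_j\), and sum over \(j\in S\).

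Suppose that the record contains the light literals of a leaf \(\ell\). One step of the *walk* from \(\ell\) queries row \(i(\ell)\), and *succeeds* and stops if the answer lies in \(S\). Otherwise, by Proposition 1, the answer contradicts a heavy literal on the path. The step then queries that pivot, obtains the light literal, and moves to the last leaf of the light subtree. This leaf precedes \(\ell\), and all its light literals are now on record. Each step costs at most two queries.

Sampling provides a good starting leaf for the walk. Since the point need not be a mixture of solutions, each comparison in the analysis must itself use at most \(\delta\) queries.

**Proposition 5.** *Let (1) have a tree-like derivation with \(T\) leaves, and let \(q\ge2\) be an integer.*

*(a) If \(\delta\ge10q+4\log_2T\), then \(\mathrm{SPP}_\delta\) implies \(x(S)\ge5^{-K}x_k\), where \(K=\lceil T/\lfloor q^2/2\rfloor\rceil\).*

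*(b) If \(\delta\ge10q\) and \(q^2\ge T\), then \(\mathrm{SPP}_\delta\) implies \(x(S)\ge(1-2^{1-\lfloor q^2/T\rfloor})x_k\).*

**Proof.** By Proposition 2, we may assume that \(T>q\). Call a node *large* if it has more than \(q\) leaves. The maximal subtrees that are not large partition the leaves into intervals, called *cells*. Let \(\ell^*\) be the last leaf in the cell of \(\ell\), and call \(\ell\) *promising* if \(\ell^*\) is active. Every active leaf is promising.

To *test* which members of a sample from an interval \(B\) of leaves are promising, query the pivot just above each sampled cell. Also query the pivot of every light edge that enters a large node having a leaf in \(B\). At most \(|B|/q\) of these nodes have all their leaves in \(B\). Indeed, following heavy edges from them leads to distinct minimal large nodes, whose leaf sets are disjoint. Each remaining node contains an end of \(B\), so there are at most \(2\log_2T\) of them. Testing \(q\) leaves thus costs at most \(q+|B|/q+2\log_2T\) queries. The last term is absent when \(B\) contains all the leaves.

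The *search in \(B\)* draws \(q\) leaves of \(B\) independently and uniformly, and tests them. If some are promising, it takes the earliest such leaf \(\ell\) and walks from \(\ell^*\) for \(3q\) steps. An unsuccessful walk visits at least \(2q\) leaves that precede the cell of \(\ell\). We call these leaves *exhibited*. Any later test finds them promising.

(a) Split the leaves into consecutive intervals \(B_1,\dots,B_K\) of size at most \(b=\lfloor q^2/2\rfloor\). One search and one further test cost at most \(9q+4\log_2T\le\delta-1\) queries. Let \(\alpha_m\) be the probability that the sample from \(B_m\) contains a promising leaf. Let \(\beta_m\) and \(\beta'_m\) be the probabilities that the search in \(B_m\) exhibits at least \(q\) leaves in \(B_m\) and in the earlier intervals, respectively. Then
\[
\alpha_m\le\zeta+\beta_m+\beta'_m.\tag{7}
\]

To bound \(\beta_m\), draw and test one extra leaf of \(B_m\). Let \(\gamma\) be the probability that it is promising and strictly precedes every promising member of the sample. Then \(\gamma\ge\beta_mq/b\). Ignoring one of the original draws can only enlarge this event. For the \(q\) draws that remain, the \(q\) corresponding events are disjoint and equally likely, and each requires a promising leaf. Hence \(q\gamma\le\alpha_m\), which gives \(\beta_m\le\alpha_m/2\).

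To bound \(\beta'_m\), let \(n_l\) be the number of exhibited leaves in \(B_l\). Following the search by an independent sample and test in \(B_l\) shows that \(\alpha_l\ge\mathbb E[1-e^{-qn_l/b}]\). When \(\sum_{l<m}n_l\ge q\), we have
\[
\sum_{l<m}(1-e^{-qn_l/b})\ge1-e^{-q^2/b}\ge\tfrac12 .
\]
Therefore \(\beta'_m\le2\sum_{l<m}\alpha_l\).

Put \(U_m=\zeta+2\sum_{l\le m}\alpha_l\). Then (7) gives \(\alpha_m\le2U_{m-1}\), so \(U_m\le5U_{m-1}\). Finally, a walk of \(q\) steps from leaf \(T\) either succeeds or visits \(q\) active leaves. The argument used for \(\beta'_m\) now gives \(1\le U_K\le5^K\zeta\).

(b) Search among all the leaves. If no sampled leaf is promising, walk from leaf \(T\), and regard all visited leaves as exhibited. Then draw and test a second sample of \(q\) leaves. Each test costs at most \(2q\) queries, so the total is at most \(10q\).

Put \(r=\lfloor q^2/T\rfloor\). If the walk fails, then with probability at least \(1/2\) the second sample falls on exhibited leaves at least \(r\) times. In that case the \(r\) earliest promising draws, with ties broken at random, all belong to the second sample. The \(2q\) draws are exchangeable, so this last event has probability at most \(2^{-r}\). Hence the walk fails with probability at most \(2^{1-r}\). It succeeds with probability at most \(\zeta\), and the result follows. □

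For matching bounds we return to \(\mathrm{SP}(t)\) and choose \(R\) at random. Given an interval \(B\) of sites, put each site into \(R\) independently with probability \(\theta\), and define
\[
D=\mathbb E\big[D_R\ \big|\ |R|\ge d\big].\tag{8}
\]
Proposition 3 applies to \(D\) for patterns on at most \(d\) sites. Also, the event that given sites of \(B\) are all idle has \(D\)-measure 1.

**Proposition 6.** *Let \(d=2\delta+2\), and let \(b,K\) be positive integers with \(b\ge18d\) and \(Kb\le t+1\). Put \(\kappa=\frac14(1-9d/b)^{-d}\). Then*
\[
\rho(t,\delta)\le\frac{\kappa^K}{1+\kappa+\dots+\kappa^K}.
\]

**Proof.** On an interval of \(b\) sites, use (8) with \(\theta=d/b\), so that \(\Pr(|R|\ge d)\ge1/2\). Let \(\nu\) label the sites independently as hub, spoke or idle with probabilities \(\theta\), \(8\theta\) and \(1-9\theta\).

We first compare \(D\) with \(\nu\). Take disjoint sets \(C,H,I\) of sites with \(|H|+|I|\le d\). Let \(E\) be the event that the set of hubs is exactly \(C\), all sites of \(H\) are spokes, and all sites of \(I\) are idle. Then \(D_R(E)=(-1)^{|H|}\) if \(C\cup H\subseteq R\subseteq C\cup H\cup I\), and \(D_R(E)=0\) otherwise. Writing \(b'=b-|C|-|H|-|I|\), we obtain
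\[
|D(E)|\le2\theta^{|C|+|H|}(1-\theta)^{b'},\qquad \nu(E)=\theta^{|C|}(8\theta)^{|H|}(1-9\theta)^{|I|}(1-\theta)^{b'}.
\]
Since \(D(E)<0\) requires \(|H|\ge1\), it follows that
\[
D(E)\ge-\kappa\,\nu(E).\tag{9}
\]

Now take consecutive intervals \(B_1,\dots,B_K\) of \(b\) sites each, going down from site \(t\). All remaining lower sites stay idle. For \(0\le j<K\), let \(\mu_j\) be the signed measure of \(x(\lambda)\) when \(B_1,\dots,B_j\) are labeled independently by \(\nu\), the interval \(B_{j+1}\) is labeled by \(D\), and all lower sites are idle. For \(\mu_K\), label all the intervals by \(\nu\) and redirect with color 1. We claim that \(\mu=\sum_{j=0}^K\kappa^j\mu_j\) is nonnegative on every pattern \(\Pi\) on at most \(d\) sites.

If \(\Pi\) prescribes a sink, or requires a site below \(B_K\) to be non-idle, then \(\mu_j(\Pi)=0\) for all \(j<K\), and the claim holds. Otherwise, let \(m\ge0\) be least such that \(\{t+1\}\cup B_1\cup\dots\cup B_m\) contains all the non-idle sites and pointer targets of \(\Pi\). The restriction \(\Pi'\) of \(\Pi\) to this set depends only on the labels in \(B_1,\dots,B_m\). Let \(\pi\) be its probability under \(\nu\). The rest of \(\Pi\) prescribes only idle sites, and redirection changes only the states of sinks. Hence
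\[
\mu_j(\Pi)=0\ \ (j<m-1),\qquad \mu_m(\Pi)\ge\pi,\qquad \mu_j(\Pi)\ge0\ \ (j>m).
\]
If \(m\ge1\), fix the labels in \(B_1,\dots,B_{m-1}\) and the set of hubs in \(B_m\). Then \(\Pi'\) is either impossible or an event of the form \(E\). Summing (9) gives \(\mu_{m-1}(\Pi)\ge-\kappa\pi\), which proves the claim.

On solutions that use only color 1, each variable is determined by the states of at most two sites. A monomial of degree at most \(\delta+1\) is therefore a sum of patterns on at most \(d\) sites. Thus \(\mu\), divided by its mass \(\sum_j\kappa^j\), is a point of \(\mathrm{SPP}_\delta\). Since \(\mu(Z)=\kappa^K\), the result follows from (6). □

**Proposition 7.** *For all sufficiently large \(t\), the estimates (2) hold, with absolute implied constants.*

**Proof.** Let \(8\log_2(t+1)\le\delta\le t\) and \(d=2\delta+2\). Proposition 5(a) with \(q=\lfloor\delta/20\rfloor\) gives \(\rho\ge\exp(-O(1+t/\delta^2))\). For \(\delta\ge20\sqrt t\), Proposition 5(b) with \(q=\lfloor\delta/10\rfloor\) gives \(1-\rho\le\exp(-\Omega(\delta^2/t))\).

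For \(\delta\le\sqrt t/20\), apply Proposition 6 with \(b=18d^2\) and \(K=\lfloor(t+1)/b\rfloor\). Then \(\kappa\le1/2\), so \(\rho\le2^{-K}=\exp(-\Omega(t/\delta^2))\). Whenever \(18d\le t+1\), the choice \(b=t+1\), \(K=1\) gives \(\kappa\le4^{9d^2/(t+1)}\), so \(1-\rho\ge\exp(-O(1+\delta^2/t))\). If \(18d>t+1\), this last bound follows from Proposition 4, because \(\rho(t,\delta)\le\rho(t,t)\).

These bounds also keep \(\rho\) away from both 0 and 1 when \(\sqrt t/20\le\delta\le20\sqrt t\), which covers the remaining range. □

## 5. The effect of semidefinite constraints

In the linear hierarchy, removing the last exponentially small violation raises the level to \(t+1\). With squares available, a sufficiently accurate search can be converted into an exact certificate at a constant-factor cost in degree.

**Proposition 8.** *An inequality with a tree-like derivation of \(t\ge2\) compositions is implied by \(\mathrm{SPP}^+_\delta\) for some \(\delta=O(t^{1/3}\log^{4/3}t)\).*

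**Proof.** Put \(T=t+1\) and \(q=\lceil T^{1/3}\log_2^{4/3}T\rceil\). By Proposition 2, we may assume that \(q<T\). Let \(\equiv\) denote congruence modulo \(x_j^2-x_j\), \(x(N_i)-1\), \(x_k-1\) and the products of conflicting variables. Write \(g\succeq0\) if \(g\) is congruent to a sum of squares. In both notions, all terms must have degree \(O(q)\). Every idempotent of degree \(O(q)\) is \(\succeq0\), and so is every factor of that degree. The relation is preserved by sums and by a bounded number of products.

Let \(X=x(S)\) and \(f=X-1\). For \(j\in S\) we have \(x_jf\equiv x_jx(S-j)\succeq0\), and hence \(Xf\succeq0\). Also \(T-X\succeq0\), because the rows at the \(T\) leaves cover \(S\). We will construct a polynomial \(W\) with
\[
Wf\succeq0,\qquad 1\preceq W\preceq1+1/T.\tag{10}
\]
The identity
\[
f=(W-1)f^2+\tfrac1T(T-X)Wf+\tfrac1T(W-1)Xf+\big(1+\tfrac1T-W\big)Xf
\]
then gives \(f\succeq0\). Multiplying this certificate by \(x_k=x_k^2\) yields \([x_kf]_L\ge0\) at level \(O(q)\), and so \(x(S)\ge[x_kX]_L\ge x_k\).

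To construct \(W\), put \(\varepsilon=1/(T(2T+1))\). Rescale a Chebyshev polynomial to \([q,T]\), normalize it at 0, and square it. This gives a square \(\phi\) of degree \(O(\sqrt{T/q}\log T)\) with \(\phi(0)=1\) and \(\phi\le\varepsilon\) on \([q,T]\). Let \(a_\ell\) be the product of the light literals of leaf \(\ell\). For a set \(Y\) of leaves, put \(a(Y)=\sum_{\ell\in Y}a_\ell\). Then \(\phi(a(Y))\) has degree \(O(\sqrt{T/q}\log^2T)=O(q)\).

Suppose that a factor \(F\) of degree \(O(q)\) contains the light literals of \(q\) leaves of \(Y\). Then \(F\cdot(a(Y)-q)\succeq0\) and \(T-a(Y)\succeq0\). The Markov–Lukács representation of \(\varepsilon-\phi\) therefore gives
\[
0\preceq F\phi(a(Y))\preceq\varepsilon F.\tag{11}
\]
Let \(\Phi\) be the polynomial with \(\Phi(0)=0\) and \(\Phi(s+1)-\Phi(s)=\phi(s)\). Note that \(\Phi(q)\ge1\). Put \(\bar a=\sum_\ell a_\ell\) and \(a_{<\ell}=\sum_{\ell'<\ell}a_{\ell'}\). As each \(a_\ell\) is idempotent, telescoping gives
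\[
\Phi(\bar a)\equiv\sum_\ell a_\ell\,\phi(a_{<\ell}).\tag{12}
\]
The same identity holds for any other ordering of the leaves.

Expanding a walk of \(q\) steps from \(\ell\) gives \(a_\ell\equiv G_\ell+H_\ell\). Here \(G_\ell\) and \(H_\ell\) are the sums of the factors recording successful and unsuccessful walks, respectively. Every factor in \(G_\ell\) contains a variable of \(S\). Every factor in \(H_\ell\) contains the light literals of \(q\) leaves preceding \(\ell\). Moreover, \(0\preceq H_\ell\preceq1\). With \(V=\sum_\ell G_\ell\phi(a_{<\ell})\), relations (11) and (12) give
\[
0\preceq\Phi(\bar a)-V\preceq T\varepsilon .\tag{13}
\]
For each factor in \(H_T\), apply (12) with its \(q\) recorded leaves placed first. Their terms contribute \(\Phi(q)\), and (11) bounds the others. Summing over the factors gives
\[
0\preceq H_T\big(\Phi(\bar a)-\Phi(q)\big)\preceq T\varepsilon H_T.\tag{14}
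\]

Put \(W_0=G_T+H_TV/\Phi(q)\). Since \(a_T=1\), we have \(W_0-1\equiv H_T(V-\Phi(q))/\Phi(q)\). By (13) and (14), \(-T\varepsilon\preceq W_0-1\preceq T\varepsilon\). Thus \(W=W_0/(1-T\varepsilon)\) satisfies \(1\preceq W\preceq1+1/T\). Each term of \(W\) is a square times a factor containing a variable of \(S\). Hence \(Wf\succeq0\), and (10) holds. □

The exponent \(1/3\) cannot be improved. The proof uses the measure (8) together with symmetrization and Markov's inequality, in the manner of Nisan and Szegedy [10].

**Proposition 9.** *If \(t\ge11000(\delta+1)^3\), then the relaxation \(\mathrm{SPP}^+_\delta\) of \(\mathrm{SP}(t)\) does not imply (5).*

**Proof.** Suppose that it does, and put \(r=\delta+1\) and \(d=2r\). The sums of squares of polynomials of degree at most \(r\) form a closed cone of functions on the finite set of feasible solutions. If \(Z-1\) were outside this cone, some signed measure would be nonnegative on the cone and negative on \(Z-1\). Its mass would be positive by the Cauchy–Schwarz inequality. Since \(x_J=x_J^2\), it would normalize to a point of \(\mathrm{SPP}^+_\delta\) violating (5). Hence \(Z-1=\|g\|^2\) on feasible solutions, for some vector \(g\) of polynomials of degree at most \(r\). We substitute out the \(s\)-variables.

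Call the lowest \(n_0=8r^2\) sites the *base*. Let \(B\) consist of the other sites up to \(t\), and define \(D\) by (8) with \(\theta=1/(64d^2)\). The hypothesis gives \(\theta|B|\ge20d\). Let \(\lambda\) range over the labelings in which the base is idle. For a nonempty subset \(Y\) of the base, modify \(x(\lambda)\) by making the sites of \(Y\) sinks and letting all former sinks point to \(\min Y\) with color 1. Let \(g_Y(\lambda)\) be the value of \(g\) at this solution, so that \(\|g_Y(\lambda)\|^2=|Y|-1\).

Delete from \(g\) all monomials that contain a pointer from outside the base into the base, and call the resulting value \(\bar g_Y(\lambda)\). This is a combination of patterns of \(x(\lambda)\) on at most \(r\) sites. Its coefficients are polynomials of degree at most \(r\) in the incidence vector of \(Y\), so it is also defined for \(Y=\emptyset\). The difference \(g_Y-\bar g_Y\) is a combination of patterns on at most \(r\) sites that prescribe a sink of \(x(\lambda)\). By Proposition 3,
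\[
D(\|\bar g_Y\|^2)=D(\|g_Y\|^2)=|Y|-1\qquad(Y\ne\emptyset).
\]
The two outer expressions are polynomials of degree less than \(n_0\) in the incidence vector. Since they agree at all other vertices of the cube, they agree at \(Y=\emptyset\). Thus \(D(\|\bar g_\emptyset\|^2)=-1\).

Next, let \(P\) be any polynomial of degree at most \(r\) with \(|P(Y)|\le\sqrt{|Y|-1}\) for all \(Y\ne\emptyset\). Its average over the sets of size \(s\) is a polynomial \((s-1)Q(s)\), where \(\deg Q<r\) and \(|Q(s)|\le1\) for \(s=2,\dots,n_0\). Let \(M\) be the maximum of \(|Q|\) on \([0,n_0]\). Markov's inequality gives \(M\le1+4r^2M/n_0\), so \(|P(\emptyset)|\le M\le2\). By linear programming duality, there are numbers \(c_Y\), \(Y\neq\emptyset\), with
\[
\sum_Yc_YP(Y)=P(\emptyset)\ \text{ whenever }\deg P\le r,\qquad \sum_Y|c_Y|\sqrt{|Y|-1}\le2 .
\]
Put \(\hat g=\sum_Yc_Yg_Y\) and \(\Gamma=\|\hat g\|^2\). Then \(0\le\Gamma\le4\) at every labeling, and \(\Gamma\) is a combination of patterns on at most \(d\) sites. Since \(\hat g-\bar g_\emptyset=\sum_Yc_Y(g_Y-\bar g_Y)\), Proposition 3 gives
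\[
D(\Gamma)=-1.\tag{15}
\]

Let \(\psi(\eta)\) be the integral of \(\Gamma\) when the sites of \(B\) are independently hubs, spokes or idle with weights \(\theta\), \(\eta\) and \(1-\theta-\eta\). A site outside a pattern matters only through whether it is a hub, so \(\psi\) is a polynomial of degree at most \(d\). On \([0,1-\theta]\) it takes values in \([0,4]\). Let \(M'\) be the maximum of \(|\psi|\) on \([-\theta,1-\theta]\). Markov's inequality gives \(M'\le4+M'/32\), and hence
\[
\psi(-\theta)\ge\psi(0)-M'/32\ge-\tfrac14 .
\]
On the other hand, \(\psi(-\theta)=\mathbb E[D_R(\Gamma)]\), without the conditioning in (8). We have \(|D_R(\Gamma)|\le4\cdot3^{|R|}\) and \(\Pr(|R|<d)\le e^d\,\mathbb E[e^{-|R|}]\le e^{-11d}\). Thus (15) gives
\[
\psi(-\theta)\le-1+(1+4\cdot3^d)e^{-11d}<-\tfrac12 ,
\]
which is a contradiction. □

## 6. Summary and conclusions

In the worst case, each application of Balas' composition rule costs exactly one RLT level. Hence no fixed level subsumes the rule, and generating composite inequalities directly can strengthen any fixed-level relaxation. For tree-like derivations with \(t\) compositions, order \(\sqrt t\) levels are necessary and sufficient in the worst case to enforce any fixed fraction of the inequality strictly between 0 and 1. With semidefinite constraints, order \(t^{1/3}\) levels enforce all of it, up to a factor \(\log^{4/3}t\).

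We have not determined whether this logarithmic factor is needed, nor the value of \(\rho(t,\delta)\) below level \(8\log_2(t+1)\). It also remains open whether level \(O(\sqrt t)\) enforces a constant fraction of the inequality when composed inequalities may be reused.

## References

[1] S. Aaronson, Lower bounds for local search by quantum arguments, SIAM J. Comput. 35 (2006) 804–824.

[2] D. Aldous, Minimization algorithms and random walk on the d-cube, Ann. Probab. 11 (1983) 403–413.

[3] E. Balas, Some valid inequalities for the set partitioning problem, Ann. Discrete Math. 1 (1977) 13–47.

[4] S.R. Buss, Lower bounds on Nullstellensatz proofs via designs, in: Proof Complexity and Feasible Arithmetics (American Mathematical Society, Providence, RI, 1998) 59–71.

[5] S. Dantchev, B. Martin and M. Rhodes, Tight rank lower bounds for the Sherali–Adams proof system, Theoret. Comput. Sci. 410 (2009) 2054–2063.

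[6] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, Separations in proof complexity and TFNP, arXiv:2205.02168 (2022).

[7] R. Kaas and J.M. Buhrman, Mean, median and mode in binomial distributions, Statist. Neerlandica 34 (1980) 13–18.

[8] A. Kurpisz, A. Potechin and E.S. Wirth, SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization, arXiv:2107.04100 (2021).

[9] J.B. Lasserre, An explicit exact SDP relaxation for nonlinear 0–1 programs, in: IPCO 2001, Lecture Notes in Computer Science 2081 (Springer, Berlin, 2001) 293–303.

[10] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301–313.

[11] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

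[12] H.D. Sherali and Y. Lee, Tighter representations for set partitioning problems, Discrete Appl. Math. 68 (1996) 153–167.

[13] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362–391.
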